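# Safe Unsupervised Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised recalibration adapts a deployed probabilistic model to a new label distribution without seeing any labels. It can also make the model worse, and without labels the damage goes unnoticed. We determine how much improvement is possible if the expected damage, summed over the model's whole lifetime, must stay below a budget $\varepsilon$ on every label sequence.

To first order, the best total reduction in log loss that can be guaranteed on $T$ field samples is
$$\Gamma\cdot\Big(T-\frac{\log(1/\varepsilon)}{D}\Big)_+ .$$
Here $\Gamma$ is the gain of an oracle under the least favourable label distribution compatible with the field data. $D$ is the Kullback–Leibler divergence from the field data to the nearest field in which the model needs no correction. One method attains this value in all fields at once. A safe method must therefore wait as long as it takes to detect the shift, and no longer.

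The result covers classification and regression on arbitrary standard Borel spaces, with no identifiability, conditioning or smoothness assumption. It extends to subpopulations that were unknown during training. On compact label spaces the same law holds for the Brier score, the error rate and the squared error.

## 1. Introduction

Someone who lets a deployed model adjust itself to unlabelled data wants two things:

1. **Safety.** The adjusted model should not do worse than the original, whatever happens to the ground truth.
2. **Improvement.** If the ground truth distribution has moved, the adjusted model should profit from this as much and as early as possible.

The two goals conflict. If nothing has moved, every adjustment is a loss, and finitely many samples usually cannot exclude that case.

### 1.1 Improving without being able to check

Ziegler and Czyż (2019) introduced unsupervised recalibration (URC) as a general method for classification and regression. It estimates the label distribution of the field, or of each subpopulation, from the model's own predictions and then reweights those predictions. They prove consistency of the estimate when a confusion matrix has full rank. In their subpopulation experiment the method did no harm, but they point out that it can when data are scarce. They also note that weak classifiers give ill-conditioned matrices. For regression they propose binning, without a guarantee.

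Better estimates cannot remove these difficulties. For regression the estimation problem is typically ill-posed, and the label distribution need not be identifiable at all.

We therefore do not estimate it. We use adjustments whose benefit can be measured without labels, record the measured benefit in an account, and never risk more than the account holds. The main step is to show that, up to an arbitrarily small error, every fair bet against the hypothesis that the model is still right can be placed by adjusting the model (Theorem 4). The winnings are paid in log loss on the unseen labels. The account can then grow as fast as the evidence in an optimal sequential test.

### 1.2 Relationship to existing techniques

For finitely many classes, the label distribution can be estimated by expectation maximization (Saerens et al., 2002) or by inverting a confusion matrix (Lipton et al., 2018). The error bounds need identifiability and deteriorate with a smallest eigenvalue (Garg et al., 2020). Online versions (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023) also invert a confusion matrix, and their regret bounds allow harm that grows with time. Work on continuous labels estimates the ratio of the label densities (Kim et al., 2024; Liu and Guo, 2026), which presupposes that the ratio is identifiable.

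Maximizing the worst-case improvement over a baseline is the idea behind safe semi-supervised learning (Li and Zhou, 2015; Loog, 2016; Kouw and Loog, 2021). Those guarantees concern particular model families and the unlabelled sample at hand.

Several of our tools are borrowed:

- With infinite data, our problem reduces to the maximum entropy game (Csiszár, 1975; Topsøe, 1979; Grünwald and Dawid, 2004).
- Our certificates are related to unbiased loss correction (Natarajan et al., 2013), although we invert nothing.
- Protecting a baseline with a budget appears in Even-Dar et al. (2008), Orabona and Pál (2016) and Wu et al. (2016), where the learner gets feedback on its loss.
- Optimal growth of bets goes back to Kelly (1956). For composite hypotheses see Grünwald et al. (2024).

To our knowledge, the reduction of recalibration to betting and the resulting sharp law are new, even for two classes.

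## 2. Outline

In §3 we state the main result, Theorem 1, and prove it for a single population. In §4 we apply it to subpopulations, and in §5 we treat other losses. We discuss its limits in §6.

## 3. Safe global recalibration

Let the **features** $\mathcal X$ and **labels** $\mathcal Y$ be standard Borel spaces. The development distribution $P_{\rm dev}$ on $\mathcal X\times\mathcal Y$ is known and has marginals $\nu$ and $\pi$. Fix versions $f(dy\mid x)$ and $M(dx\mid y)$ of its conditional distributions. The **model** predicts $f(\cdot\mid x)$. Any calibrated model fits this description if we take $X$ to be its output.

We write $\mu(u)$ for $\int u\,d\mu$, and define
$$Mu(y)=\int u(x)\,M(dx\mid y),\qquad Fh(x)=\int h(y)\,f(dy\mid x),\qquad K=FM .$$
A label distribution $q$ produces the feature distribution $qM=\int M(\cdot\mid y)\,q(dy)$.

### 3.1 Consistency assumption

A **stream** is a sequence $(X_t,Y_t)_{t\ge1}$, adapted to a filtration $(\mathcal H_t)$, that satisfies the sequential form of the consistency assumption of Ziegler and Czyż.

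**Axiom 1.** Given $\mathcal H_{t-1}$ and $Y_t$, the feature $X_t$ has distribution $M(\cdot\mid Y_t)$.

The labels are otherwise arbitrary. They may drift, or be chosen by an adversary who watches the method. A **stationary field** is an i.i.d. stream whose label distribution $p$ has $\mathrm{KL}(p\|\pi)<\infty$. For such a field we put
$$\mu=pM,\qquad w=\frac{dp}{d\pi},\qquad r=\frac{d\mu}{d\nu}=Fw .$$

A **recalibration** is a measurable $\rho(x,y)\ge0$ with $\int\rho(x,y)f(dy\mid x)\le1$ for all $x$. It replaces the prediction by $\rho(x,y)f(dy\mid x)$ and so lowers the log loss by $\log\rho(x,y)$. Every predictor defines one, namely the density of its absolutely continuous part.

A **method** chooses $\rho_t$ from $X_1,\dots,X_{t-1}$, possibly at random. It never sees a label. Its **total gain** is
$$G_T=\sum_{t\le T}\log\rho_t(X_t,Y_t).$$
It is **$\varepsilon$-safe** if $\mathbb E\,G_T\ge-\varepsilon$ for every $T$ and every stream.

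### 3.2 The attainable gain

Write $\mathrm{gain}_p(\rho)=\mathbb E_p\log\rho(X,Y)$. An oracle who knows $p$ uses $\rho_p=w(y)/r(x)$. Every recalibration has $\mathbb E_p[\rho/\rho_p]\le1$, so Jensen's inequality gives
$$\mathrm{gain}_p(\rho)\le \mathrm{gain}_p(\rho_p)=\mathrm{KL}(p\|\pi)-\mathrm{KL}(\mu\|\nu).\tag{1}$$
Unlabelled data reveal only $\mu$. We define the **assured gain**
$$\Gamma=\min_{q:\ qM=\mu}\mathrm{KL}(q\|\pi)-\mathrm{KL}(\mu\|\nu).$$
The minimum is attained at a unique $p^*$ (Csiszár, 1975). If $\mu$ determines $p$, then $p^*=p$ and $\Gamma$ is the full gain of the oracle.

Call a stationary field **neutral** if $f$ is still its conditional label distribution. We define the **detection rate**
$$D=\min_{q\ \text{neutral}}\mathrm{KL}(\mu\|qM).$$

This minimum is explicit. Let $\mathcal I$ be the intersection of the $P_{\rm dev}$-completions of $\sigma(X)$ and $\sigma(Y)$. The field $w'\pi$ is neutral exactly when $w'(Y)=Fw'(X)$ almost surely, that is, when $w'$ is $\mathcal I$-measurable. Put $r_0=\mathbb E_{\rm dev}[r\mid\mathcal I]$, which can be read as a function of either $x$ or $y$. Then $p_0=r_0\pi$ is a neutral field with feature distribution $\nu_0=r_0\nu$. For every neutral $q$,
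$$\mathrm{KL}(\mu\|qM)=\mathrm{KL}(\mu\|\nu_0)+\mathrm{KL}(\nu_0\|qM).$$
Hence $D=\mathrm{KL}(\mu\|\nu_0)<\infty$.

If $P_{\rm dev}$ has a positive density with respect to a product measure, then $\mathcal I$ is trivial and $D=\mathrm{KL}(\mu\|\nu)$. In general $\Gamma=0$ if and only if $D=0$, since each says that some neutral field produces $\mu$. In that case the leading term below is read as zero.

**Theorem 1.** *Fix $P_{\rm dev}$ and $\delta\in(0,1)$. For each $\varepsilon\in(0,1)$ there is a method, together with an account $W_T>0$ computed from the features alone, for which (a) and (b) hold.*

**(a) Safety.** *On every stream, $\mathbb E\,G_\tau\ge-\varepsilon$ for every bounded stopping time $\tau$. With probability at least $1-\delta$,*
$$G_T\ge W_T-\varepsilon-\delta\quad\text{for all }T .$$

**(b) Improvement.** *For every stationary field and every $\eta>0$ there is a constant $C$ such that, for all $\varepsilon$ and $T$,*
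$$\mathbb E\,G_T\ge\Gamma\Big(T-\frac{\log(1/\varepsilon)}{D}\Big)_+-\eta T-C .$$
*For fixed $\varepsilon$, almost surely $W_T/T\to\Gamma$ and $\liminf G_T/T\ge\Gamma$.*

**(c) Optimality.** *For every stationary field and every $\eta>0$ there is a constant $C$ such that, for all $\varepsilon$ and $T$, every $\varepsilon$-safe method satisfies*
$$\mathbb E_{p^*}G_T\le\Gamma\Big(T-\frac{\log(1/\varepsilon)}{D}\Big)_++\eta\log\frac1\varepsilon+C .$$

The fields $p$ and $p^*$ produce the same unlabelled data, so (b) and (c) determine the best gain that can be guaranteed. Whenever $p$ is identifiable, the method's expected average excess log loss over the oracle tends to zero, however ill-posed the problem is. The account is a running lower confidence bound on the gain.

**Example 1 (Birdwatcher's classifier).** Three species are equally common in the training data. The first always sings high, the third always sings low, and the second does each half of the time. In the field, $5/7$ of the songs are high. Every distribution
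$$\big(\tfrac37+a,\ \tfrac47-2a,\ a\big),\qquad 0\le a\le\tfrac27,$$
explains this perfectly. Choosing the wrong one can be disastrous: recalibrating to $a=2/7$ when the truth is $a=0$ gives infinite log loss. Here $p^*=(4,2,1)/7$, $\Gamma\approx0.048$ and $D\approx0.095$. A safe gain of $0.048$ nats per bird is available although the species frequencies can never be learned.

**Example 2 (Regression).** Let $Y\sim N(0,1)$ and $X\mid Y\sim N(Y,\sigma^2)$. Suppose the mean of $Y$ in the field is $m\ne0$. Then $D=m^2/(2+2\sigma^2)$ and $\Gamma=\sigma^2D$. The price of safety, $(\Gamma/D)\log(1/\varepsilon)$, is $\sigma^2\log(1/\varepsilon)$ nats whatever the size of the shift.

### 3.3 Measuring gains without labels

**Definition.** A **certified move** is a recalibration $\rho$ together with a function $c(x)$, such that $\log\rho$ and $c$ are bounded and
$$\int\big(\log\rho(x,y)-c(x)\big)\,M(dx\mid y)\ge0\quad\text{for every }y.\tag{2}$$

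The certificate $c(X)$ is observable, and its mean is a lower bound on the mean gain under any label distribution. For bounded $u:\mathcal X\to\mathbb R$, put
$$\rho_u(x,y)=\frac{e^{Mu(y)}}{F(e^{Mu})(x)},\qquad c_u(x)=u(x)-\log F(e^{Mu})(x).$$
Then $\log\rho_u-c_u=Mu(y)-u(x)$, so $(\rho_u,c_u)$ is a certified move with equality in (2). It is the usual prior correction, restricted to priors proportional to $e^{Mu}\pi$. The restriction costs nothing.

**Lemma 2.** *In every stationary field, the supremum of $\mu(c)$ over certified moves is $\Gamma$.*

*Proof.* By (2) and (1), $\mu(c)\le\mathrm{gain}_{p^*}(\rho)\le\Gamma$.

For the other direction, define on $L^1(\nu)$ the convex function
$$J(r')=\inf\{\mathrm{KL}(w'\pi\|\pi):\ w'\text{ a probability density},\ Fw'=r'\}.$$
The sublevel sets of $w'\mapsto\mathrm{KL}(w'\pi\|\pi)$ are convex, closed and uniformly integrable, hence weakly compact in $L^1(\pi)$. The operator $F$ is weakly continuous. So the sublevel sets of $J$ are weakly compact, and $J$ is lower semicontinuous. By the Gibbs variational principle, its conjugate is
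$$J^*(u)=\sup_q\{q(Mu)-\mathrm{KL}(q\|\pi)\}=\log\pi(e^{Mu}).$$
The Fenchel–Moreau theorem gives $\sup_u\{\mu(u)-J^*(u)\}=J(r)=\mathrm{KL}(p^*\|\pi)$.

The function $r_u=F(e^{Mu})/\pi(e^{Mu})$ is a probability density with respect to $\nu$, so $\mu(\log r_u)\le\mathrm{KL}(\mu\|\nu)$. Therefore
$$\mu(c_u)=\mu(u)-J^*(u)-\mu(\log r_u)\ge\mu(u)-J^*(u)-\mathrm{KL}(\mu\|\nu).$$
Take the supremum over $u$. ∎

**Example 3 (Birdwatcher's classifier, continued).** Take $u=\log2$ on high songs and $u=-\log2$ on low songs. Then $\rho_u$ recalibrates to $p^*$. The certificate is $\log\frac65$ for a high song and $\log\frac34$ for a low one, and its mean in the field is $\Gamma$.

### 3.4 Recalibration as betting

A method whose account holds only $\varepsilon$ cannot afford a full move. It can afford the mixture $1-s+s\rho$ with a small **stake** $s$. By concavity,
$$\log(1-s+s\rho)\ge s\log\rho,\tag{3}$$
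so $sc$ is a certificate for the mixture. Staking $s=\kappa W$ multiplies an account $W$ by $1+\kappa c(X)$.

**Definition.** A **bet** is a certified move $(\rho,c)$ together with a number $\kappa>0$ such that $\inf_x(1+\kappa c(x))>0$.

For small $u$ we have $c_u\approx(I-K)u$. To obtain a desired payoff $b$ we would like to solve $(I-K)u=b$. This equation need not have a solution. An approximation in $L^2$ is not enough either, because it could overdraw the account on a small set. The next lemma solves both problems with a clipped equation, of the kind that occurs in stopping games (Dynkin, 1969).

**Lemma 3.** *Let $b$ be a bounded function on $\mathcal X$ with $\mathbb E_{\rm dev}[b\mid\mathcal I]=0$. For each $B>0$ there is a function $u_B$ with $|u_B|\le B$ such that $b_B=(I-K)u_B$ lies between $0$ and $b$ at every point. As $B\to\infty$, $b_B\to b$ in $L^1(\nu)$.*

*Proof.* Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. The map $u\mapsto[b+Ku]_B$ is monotone. Its iterates from the constant $-B$ increase pointwise. By bounded convergence, their limit $u=u_B$ satisfies
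$$u=[b+Ku]_B\quad\text{everywhere.}$$
Since $|Ku|\le B$, the value of $u$ lies between $Ku$ and $Ku+b$. This proves the first claim.

The error $b-b_B=(b+Ku)-u$ is positive only where $u=B$ and negative only where $u=-B$. Thus, with inner products in $L^2(\nu)$,
$$B\,\|b-b_B\|_1=\langle u,b-b_B\rangle .\tag{4}$$

The operator $I-K$ is self-adjoint on $L^2(\nu)$, and
$$\mathcal E(a):=\langle a,(I-K)a\rangle=\mathbb E_{\rm dev}\big(a(X)-Ma(Y)\big)^2\ge0 .$$
Every function in its kernel is therefore $\mathcal I$-measurable, and so orthogonal to $b$. It follows that $b$ lies in the closure of its range. Given $\eta>0$, choose $a\in L^2(\nu)$ with $\|b-(I-K)a\|_1\le\eta$. By (4) and the Cauchy–Schwarz inequality for $\mathcal E$,
$$B\,\|b-b_B\|_1\le B\eta+\sqrt{\mathcal E(u)\mathcal E(a)}-\mathcal E(u)\le B\eta+\tfrac14\mathcal E(a).$$
Divide by $B$, let $B\to\infty$, and then let $\eta\to0$. ∎

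**Theorem 4.** *In every stationary field, the supremum of $\mu(\log(1+\kappa c))$ over bets is $D$.*

*Proof.* Every bet has $\nu_0(c)\le\mathrm{gain}_{p_0}(\rho)\le0$. The Gibbs variational principle then gives
$$\mu(\log(1+\kappa c))\le\mathrm{KL}(\mu\|\nu_0)+\log\nu_0(1+\kappa c)\le D .$$

For the other direction, let $R=r/r_0$, with $R=1$ where $r_0=0$. Then $\mathbb E_{\rm dev}[R\mid\mathcal I]=1$ and $\mu(\log R)=D$. For $\theta\in(0,1)$ and $R_n=\min(R,n)$, put
$$b=(1-\theta)\big(R_n-\mathbb E_{\rm dev}[R_n\mid\mathcal I]\big),$$
using a version of the conditional expectation with values in $[0,1]$. Then $1+b\ge\theta+(1-\theta)R_n$. Given $\eta>0$, monotone convergence lets us choose $\theta$ and $n$ with $\mu(\log(1+b))>D-\eta$.

Apply Lemma 3 to $b$. We have $\theta\le1+b_B\le1+n$ everywhere. Since $\mu\ll\nu$, also $b_B\to b$ in $\mu$-probability. So we can fix $B$ with $\mu(\log(1+b_B))>D-\eta$.

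Finally, Jensen's inequality and Hoeffding's lemma give
$$Ku_B\le\kappa\log F(e^{Mu_B/\kappa})\le Ku_B+\frac{B^2}{2\kappa}.$$
Hence $\kappa\,c_{u_B/\kappa}\to b_B$ uniformly as $\kappa\to\infty$. For large $\kappa$, the triple $(\rho_{u_B/\kappa},c_{u_B/\kappa},\kappa)$ is a bet whose value exceeds $D-\eta$. ∎

### 3.5 Safe recalibration for an unknown field

The **size** of a certified move is the larger of $\sup|\log\rho|$ and $\sup|c|$. The size of a bet is the largest of these two numbers, $\kappa$ and $\sup 1/(1+\kappa c)$. In round $t$ we allow size at most $L_t=2+\log t$.

To guard against bad luck, the account pays a fee based on the normal mixture boundary of Robbins (1970):
$$\varphi(v)=\sqrt{(v+v_0)\log\frac{v+v_0}{v_0\delta^2}},\qquad v_0=\frac{\delta^2}{\log\delta^{-2}} .$$
This function is increasing and concave, with $\varphi(0)=\delta$ and $\varphi'(v)=O(v^{-1/3})$. Put $\Lambda=\max(1,4\varphi'(0))$ and $\theta_t=1/(\Lambda L_t^6)$.

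> **Algorithm 1 (Safe unsupervised recalibration).** Start with $W_0=\varepsilon$ and $V_0=0$. In round $t$:
>
> 1. From $X_1,\dots,X_{t-1}$, propose a bet $(\rho'_t,c'_t,\kappa_t)$ and a certified **main move** $(\rho''_t,c''_t)$, both of size at most $L_t$. Put $\lambda_t=4\varphi'(V_{t-1})$.
> 2. If $W_{t-1}<\theta_t$, this is a **betting round**. Take $(\rho,c)=(\rho'_t,c'_t)$ and $s_t=\kappa_tW_{t-1}$.
> 3. Otherwise take $(\rho,c)=(\rho''_t,c''_t)$ and $s_t=\min\{1,\ W_{t-1}/L_t^3,\ 1/(\lambda_tL_t^3)\}$.
> 4. Predict with $\rho_t=1-s_t+s_t\rho$.
> 5. Set $V_t=V_{t-1}+4L_t^2s_t^2$ and $W_t=W_{t-1}+s_tc(X_t)-\lambda_tL_t^2s_t^2$.

Safety does not depend on how the proposals are made.

**Proposition 5.** *For any proposals, Algorithm 1 satisfies Theorem 1(a).*

*Proof.* We show by induction that $W_t>0$. Write $L=L_t$, and note that $L\ge2$ and $\lambda_t\le\Lambda$.

In a betting round $s_t<1$. The fee $\lambda_tL^2s_t^2$ is at most $W_{t-1}/L^2$, and $1+\kappa_tc\ge1/L$. So $W_t\ge W_{t-1}(1+\kappa_tc(X_t))(1-1/L)>0$, and
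$$\log\frac{W_t}{W_{t-1}}\ge\log(1+\kappa_tc(X_t))-\frac3L .\tag{5}$$

In any other round the fee is at most $s_t/L$. The relative change $z=W_t/W_{t-1}-1$ satisfies $|z|\le(s_t/W_{t-1})(L+1/L)\le\frac12$. Using $\log(1+z)\ge z-z^2$ and $s_t/W_{t-1}\le L^{-3}$, we get
$$\log\frac{W_t}{W_{t-1}}\ge\frac{s_t}{W_{t-1}}\Big(c(X_t)-\frac3L\Big).\tag{6}$$
In both cases $|\log(W_t/W_{t-1})|\le L$ and the fee is at most $1/L$.

Let $\xi_t=s_t(\log\rho(X_t,Y_t)-c(X_t))$ for the move played in round $t$. By Axiom 1 and (2), $\mathbb E[\xi_t\mid\mathcal H_{t-1}]\ge0$. Define the martingale $S_T=\sum_{t\le T}(\xi_t-\mathbb E[\xi_t\mid\mathcal H_{t-1}])$. By concavity of $\varphi$, the fees up to time $T$ sum to at least $\varphi(V_T)-\delta\ge0$. With (3), this gives
$$G_T\ge W_T-\varepsilon+\big(\varphi(V_T)-\delta\big)+S_T .\tag{7}$$
Optional stopping yields $\mathbb E\,G_\tau\ge-\varepsilon$.

Since $|\xi_t|\le2L_ts_t$, Hoeffding's lemma shows that $\exp(aS_T-a^2V_T/2)$ is a supermartingale for every real $a$. Averaging over $a\sim N(0,1/v_0)$ gives the supermartingale
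$$\sqrt{\frac{v_0}{V_T+v_0}}\ \exp\frac{S_T^2}{2(V_T+v_0)},$$
which starts at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event $|S_T|\le\varphi(V_T)$ for all $T$, and (7) finishes the proof. ∎

Now fix a stationary field and numbers $\gamma,d>0$. Call round $t$ **good** if
$$\mu(c''_t)\ge\gamma+\frac3{L_t}\qquad\text{and}\qquad\mu\big(\log(1+\kappa_tc'_t)\big)\ge d+\frac3{L_t},$$
and **bad** otherwise. This is decided by $\mathcal H_{t-1}$. Let $N$ be the total number of bad rounds.

**Proposition 6.** *If $\mathbb E N<\infty$, then*
$$\mathbb E\,G_T\ge\sum_{t\le T}\mathbb E\,\mu(c''_t)-\frac{\Gamma}{d}\log\frac1\varepsilon-CL_T^{13},$$
*where $C$ depends only on $\delta,\gamma,d,\Gamma$ and $\mathbb EN$. For fixed $\varepsilon$, the number of $t\le T$ with $s_t<1$ is almost surely $O(T^{2/3}L_T^3)$.*

*Proof.* Write $L=L_T$. By (5) and (6), the conditional mean increment of $\log W_t$ is nonnegative in every good round. In a bad round it is at least $-L$. Also $\log W_T\le\log(1+TL)\le2L$. A good round $t\le T$ with $s_t<1$ is of one of three kinds, which we count separately.

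*Betting rounds.* Let $N_1$ be their number. In each, the mean increment of $\log W_t$ is at least $d$. So
$$d\,\mathbb EN_1\le\log(1/\varepsilon)+2L+L\,\mathbb EN .\tag{8}$$

*Other rounds with $s_t=W_{t-1}/L_t^3$.* Let $N_2$ be their number, and consider $U_t=\log\max(W_t,\theta_T)$. This is a convex, nondecreasing, $1$-Lipschitz function of $\log W_t$. By Jensen's inequality, its mean increment is nonnegative in every good round. In the rounds being counted, $W_{t-1}\ge\theta_t\ge\theta_T$, so (6) shows that its mean increment is at least $\gamma/L^3$. Therefore
$$\gamma L^{-3}\,\mathbb EN_2\le2L+\log(1/\theta_T)+L\,\mathbb EN ,\tag{9}$$
and $\mathbb EN_2=O(L^4)$.

*Other rounds with $s_t=1/(\lambda_tL_t^3)<1$.* Here $\lambda_t>L^{-3}$, which forces $V_{t-1}=O(L^9)$. Each such round raises $V$ by at least $4/(\Lambda^2L^4)$. So there are $O(L^{13})$ of them.

By (2) and (3), the conditional mean gain in round $t$ is at least $s_t\mu(c)$, where $c$ is the certificate played.

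- If $s_t=1$, this equals $\mu(c''_t)$.
- In any other good round it is nonnegative (by Jensen's inequality, for a betting round). By Lemma 2 it is then at least $\mu(c''_t)-\Gamma$.
- In a bad round it is at least $\mu(c''_t)-2L$.

Summing over $t$ proves the first claim.

For each $T$, the martingale parts of $\log W_t$ and $U_t$ have increments bounded by $2L$ up to time $T$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely both are at most $T^{2/3}$ in absolute value at time $T$, for all large $T$. Then (8) and (9) hold without expectations after $T^{2/3}$ is added on the right. This proves the second claim. ∎

It remains to make proposals that work in every field.

*Proof of Theorem 1(b).* For each integer $n$, the pairs $(c,\kappa)$ that come from bets of size at most $n$ form a subset of the separable space $L^1(\nu)\times\mathbb R$. Choose countably many such bets whose pairs are dense in this subset. List the bets chosen for all $n$ in one sequence, starting with the trivial bet $(1,0,1)$. This **dictionary** depends only on $P_{\rm dev}$.

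For any $\mu\ll\nu$, both $\mu(c)$ and $\mu(\log(1+\kappa c))$ are continuous in $(c,\kappa)$ on bets of size at most $n$. Every certified move becomes a bet when $\kappa$ is small. By Lemma 2 and Theorem 4, the suprema of these two quantities over the dictionary are therefore $\Gamma$ and $D$, in every stationary field.

In round $t$, consider those of the first $t$ entries that have size at most $L_t$. As the bet, propose the first maximizer of $\sum_{i<t}\log(1+\kappa c(X_i))$. As the main move, propose the first maximizer of $\sum_{i<t}c(X_i)$. These proposals do not depend on $\varepsilon$.

Suppose $\Gamma>0$ and $0<\eta<\min(\Gamma,D)$. All summands lie in $[-L_t,L_t]$. By Hoeffding's inequality, all the empirical means are within $\eta/4$ of their expectations, except with probability at most
$$4t\exp\big(-(t-1)\eta^2/(32L_t^2)\big).$$
This is summable in $t$. For large $t$, entries within $\eta/4$ of each supremum are available and $3/L_t\le\eta/4$. So $\mathbb EN<\infty$ for $\gamma=\Gamma-\eta$ and $d=D-\eta$. Proposition 6 gives
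$$\mathbb E\,G_T\ge(\Gamma-\eta)T-\frac{\Gamma}{D-\eta}\log\frac1\varepsilon-CL_T^{13}.$$
If $\log(1/\varepsilon)\le DT$, replacing $D-\eta$ by $D$ changes this by at most $\Gamma\eta T/(D-\eta)$, and the claimed bound follows because $\eta$ is arbitrary. If $\log(1/\varepsilon)>DT$, or if $\Gamma=0$, it follows from (a).

For the almost sure statements, the fees sum to $o(T)$. By Azuma's inequality, $S_T$ and the martingale part of $\sum_t s_tc(X_t)$ are almost surely $o(T)$. Hence $W_T=\sum_{t\le T}s_t\mu(c)+o(T)$.

If $\Gamma>0$, then $\mu(c''_t)\to\Gamma$ almost surely, and Proposition 6 gives $W_T/T\to\Gamma$. If $\Gamma=0$, the same limit follows from $\mu(c)\le0$ and $W_T>0$. Finally, (7) gives $\liminf G_T/T\ge\Gamma$. ∎

Proposition 6 also lets the algorithm inherit the rate of a conventional estimator. In the usual full-rank setting, the error $\eta T$ becomes polylogarithmic.

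**Corollary 7.** *Let $\mathcal Y$ be finite, let $\pi$ be positive, and let the distributions $M(\cdot\mid y)$ be linearly independent. There are proposals for which, in every field with positive $p$ and $D>\eta>0$,*
$$\mathbb E\,G_T\ge\Gamma T-\frac{\Gamma}{D-\eta}\log\frac1\varepsilon-CL_T^{13}\quad\text{for all }\varepsilon,T .$$

*Proof.* Keep the bets from the preceding proof. By linear independence there are bounded $u_k$ with $Mu_k=1_{\{k\}}$. The average $\hat p_k$ of $u_k(X_1),\dots,u_k(X_{t-1})$ is unbiased for $p_k$. Propose $(\rho_u,c_u)$ with $u=\sum_k\log(\hat p_k/\pi_k)u_k$ if this is defined and has size at most $L_t$. Otherwise propose the trivial move.

Except with probability exponentially small in $t$, the vector $\hat p$ lies in a fixed small neighbourhood of $p$. For large $t$ the first proposal is then used. If $q$ is the normalization of $\hat p$, then
$$\mu(c_u)=\Gamma-\mathrm{KL}(p\|q)+\mathrm{KL}(\mu\|qM)\ge\Gamma-O(|\hat p-p|^2).$$
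Thus $\mathbb E\,\mu(c''_t)\ge\Gamma-O(1/t)$. Apply Proposition 6 with $\gamma=\Gamma/2$ and $d=D-\eta$. ∎

### 3.6 No safe method does better

*Proof of Theorem 1(c).* By (1), no round gains more than $\Gamma$ in expectation under $p^*$. This settles the case $\Gamma=0$. It also settles $\varepsilon\ge\varepsilon_0$ for any fixed $\varepsilon_0>0$, by the choice of $C$. So let $\Gamma>0$ and let $\varepsilon$ be small.

We first show that a recalibration which helps under $p^*$ must hurt in the neutral field $p_0$:
$$\text{for each }\eta>0\text{ there is }\alpha>0\text{ such that}\quad\mathrm{gain}_{p^*}(\rho)>\eta\ \Longrightarrow\ \mathrm{gain}_{p_0}(\rho)<-\alpha .\tag{10}$$
Gains under $p_0$ are never positive, so it suffices to consider a sequence with $\mathrm{gain}_{p_0}(\rho_n)\to0$. Since $\mathbb E_{p_0}\rho_n\le1$, we get $\mathbb E_{p_0}[\rho_n-1-\log\rho_n]\to0$. Hence $\rho_n\to1$ in probability under $p_0$. The same holds under $p^*$, whose joint law is absolutely continuous with respect to $r_0P_{\rm dev}$ because $\mu\{r_0=0\}=0$. Moreover,
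$$\log^+\rho_n\le\log^+\rho_{p^*}+\log^+(\rho_n/\rho_{p^*}),\qquad\mathbb E_{p^*}[\rho_n/\rho_{p^*}]\le1 .$$
So $\log^+\rho_n$ is uniformly integrable under $p^*$, and $\limsup\mathrm{gain}_{p^*}(\rho_n)\le0$. This proves (10).

Let $n=\lfloor\log(1/\varepsilon)/(D+2\eta)\rfloor$. Let $E$ be the event that $\mathrm{gain}_{p^*}(\rho_t)>\eta$ for some $t\le\min(n,T)$. Safety in the field $p_0$ and (10) give $P_{p_0}(E)\le\varepsilon/\alpha$. The event depends only on $X_1,\dots,X_n$ and the method's own randomness. With $R=d\mu/d\nu_0$, a change of measure gives
$$P_{p^*}(E)\le e^{n(D+\eta)}\frac{\varepsilon}{\alpha}+P_{p^*}\Big(\sum_{t\le n}\log R(X_t)>n(D+\eta)\Big).$$
As $\varepsilon\to0$, the first term vanishes by the choice of $n$, and the second by the law of large numbers. Neither depends on the method or on $T$. Therefore
$$\mathbb E_{p^*}G_T\le n\big(\eta+\Gamma P_{p^*}(E)\big)+\Gamma(T-n)_+\le n(\eta+o(1))+\Gamma(T-n)_+ .$$
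Since $\eta$ is arbitrary, (c) follows. ∎

## 4. Safe local recalibration

Suppose each field sample carries an observed attribute $Z_t$ that the model was not trained on. It takes values in a standard Borel space with a reference probability measure $\zeta$, so it may be a category, a location or a vector of new features. We require Axiom 1 to hold conditionally on $Z_t$ as well, and we let recalibrations depend on $z$.

A stationary field now consists of a law $Q_Z\ll\zeta$ and label distributions $p_z$ with $\int\mathrm{KL}(p_z\|\pi)\,dQ_Z<\infty$. The method knows neither.

**Theorem 8.** *Theorem 1 holds in this setting, with $\Gamma$ and $D$ computed for the features $(X,Z)$, the labels $(Y,Z)$ and the development distribution $P_{\rm dev}\otimes Q_Z$.*

*In particular, suppose that $q\mapsto qM$ is injective, that $\mathcal I$ is trivial, and that the pooled label distribution of the field is $\pi$. Then the leading term of the optimal safe gain is*
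$$I(Y;Z\mid X)\,\Big(T-\frac{\log(1/\varepsilon)}{I(X;Z)}\Big)_+ ,$$
*where $I$ denotes mutual information in the field.*

*Proof.* The conditional distributions in the enlarged problem are $M$ and $f$ with $z$ held fixed. They do not involve $Q_Z$, so neither does the set of bets. Build the dictionary using $L^1(\nu\otimes\zeta)$. It then serves every $Q_Z\ll\zeta$, and the algorithm does not depend on $Q_Z$. All of §3 applies to $P_{\rm dev}\otimes Q_Z$.

Under the further assumptions, the law of $(X,Z)$ determines $p_z$ for almost all $z$. Hence $\Gamma=I(Y;Z)-I(X;Z)$. This equals $I(Y;Z\mid X)$, because $X$ and $Z$ are independent given $Y$. By Fubini's theorem, the density of a neutral field depends on $z$ alone. So $D=I(X;Z)$. ∎

The second case models the local experiment of Ziegler and Czyż, in which global recalibration has nothing to correct. The quantity $I(Y;Z\mid X)$ is the gain from retraining with $Z$ as a feature on unlimited labelled data. In the long run all of it can be obtained safely and without labels.

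Theorem 8 bounds the total harm. To protect each of several disjoint subpopulations separately, give each its own account. Proposition 5 still applies, after $Z_t$ is added to $\mathcal H_{t-1}$.

## 5. Extension to other losses

Let $\mathcal Y$ be a compact metric space, let $\pi$ have full support, and let $y\mapsto M(\cdot\mid y)$ be continuous in total variation. Then $M(\cdot\mid y)\ll\nu$ for every $y$.

Predictions lie in a compact convex set $A\subset\mathbb R^k$. The loss $\ell(a,y)$ is continuous, and convex in $a$. We assume that the model's prediction $a_0(x)$ is the unique minimizer of $\int\ell(a,y)f(dy\mid x)$ for $\nu$-almost all $x$. This covers the Brier score, the squared error for bounded labels, and the error rate of randomized classifiers when the model has no ties.

A rule $g:\mathcal X\to A$ gains $\ell(a_0(x),y)-\ell(g(x),y)$. This quantity replaces $\log\rho$ in the definitions of $G_T$, certified moves and size. Let $h_g(y)$ be its mean under $M(\cdot\mid y)$. It is continuous in $y$ and concave in $g$. Put
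$$\Phi(q)=\sup_g q(h_g),\qquad\Gamma_\ell=\min_{q:\ qM=\mu}\Phi(q),\qquad D_\ell=\min_{q:\ \Phi(q)=0}\mathrm{KL}(\mu\|qM).$$
Here $q$ ranges over all probability measures on $\mathcal Y$. Both minima are attained, by weak compactness and lower semicontinuity, and they vanish together. Note that $\Phi(\pi)=0$.

**Theorem 9.** *Theorem 1 holds for the loss $\ell$ and all i.i.d. fields with $\mathrm{KL}(\mu\|\nu)<\infty$. The constants are $\Gamma_\ell$ and $D_\ell$, and $p^*$ is any minimizer in the definition of $\Gamma_\ell$.*

*Proof.* With stake $s$, predict $(1-s)a_0+sg$. Convexity of the loss replaces (3). Section 3.5 then applies unchanged, once we have the analogues of Lemma 2 and Theorem 4. For these we use the minimax theorem of Fan (1953): $\min$ and $\sup$ can be exchanged for a real function that is affine and continuous on a compact convex set in one argument and concave in the other.

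*Main moves.* Every certified move has $\mu(c)\le p^*(h_g)\le\Gamma_\ell$. Conversely, with $u$ ranging over bounded functions,
$$\sup_{g,u}\min_q\{q(h_g-Mu)+\mu(u)\}=\min_q\sup_{g,u}\{q(h_g-Mu)+\mu(u)\}=\Gamma_\ell .$$
Given $(g,u)$, the function $c=u+\min_y(h_g-Mu)(y)$ certifies $g$, and $\mu(c)$ equals the inner minimum on the left.

*Bets.* Let $\mathcal C$ be the convex cone of continuous functions $\psi$ with $\psi\le\kappa h_g$ for some $\kappa>0$ and some $g$. Then $\sup_{\psi\in\mathcal C}q(\psi)$ is $0$ if $\Phi(q)=0$ and is infinite otherwise. Let $e$ range over functions on $\mathcal X$ that are bounded above and bounded below by a positive constant. The variational formula for the divergence gives
$$\sup_{e,\psi}\min_q\{\mu(\log e)+1-q(Me-\psi)\}=\min_{q:\ \Phi(q)=0}\mathrm{KL}(\mu\|qM)=D_\ell .$$
So for $\eta>0$ there are $e$ and $\psi\le\kappa h_g$ such that $\beta=\max_y(Me-\psi)(y)$ satisfies $\mu(\log e)+1-\beta>D_\ell-\eta$. We have $\beta\ge\nu(e)-\pi(\psi)>0$.

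The function $c=(e-\beta)/\kappa$ certifies $g$, and $1+(\kappa/\beta)c=e/\beta$. So $(g,c,\kappa/\beta)$ is a bet. Its value is
$$\mu(\log e)-\log\beta\ge\mu(\log e)+1-\beta>D_\ell-\eta .$$
This proves (a) and (b).

*Optimality.* Let $q_0$ attain $D_\ell$, and put $p_0=(1-\theta)q_0+\theta\pi$ with $\theta\in(0,1)$. Then $\mathrm{KL}(\mu\|p_0M)\le D_\ell-\log(1-\theta)$, and $p_0(h_g)\le\theta\,\pi(h_g)\le0$ for all $g$.

If $p_0(h_{g_n})\to0$, then $\pi(h_{g_n})\to0$. Uniqueness of $a_0$ and compactness of $A$ imply that $g_n\to a_0$ in $\nu$-probability, and hence in $\mu$-probability. By bounded convergence, $p^*(h_{g_n})\to0$. This is (10). The rest of §3.6 applies with $\nu_0=p_0M$, and $\theta$ is arbitrary. ∎

## 6. Contraindications

The guarantees have limits that matter in applications.

1. **Safety rests on Axiom 1.** Without it, any $\mu\ll\nu$ could come from a field in which $f$ is still correct. A bounded violation, or a bounded error in $M$, can be paid for. If the true conditional law of $X_t$ is always within total variation distance $\beta$ of $M(\cdot\mid Y_t)$, use the certificates $c_u-2\beta\sup|u|$. Proposition 5 then remains valid. We make no optimality claim for this variant.
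2. **Optimality concerns stationary fields.** Safety holds on all streams, but we have not shown that the algorithm tracks a drifting field well. When $p$ is not identifiable, a lucky method may gain more than $\Gamma$ in a field other than $p^*$.
3. **The law is a first-order statement.** Its error constants depend on the field. The universal dictionary shows that the law is attainable and is not meant to be computationally efficient. We have not evaluated the algorithm experimentally.
4. **Lower loss does not imply fairness.** As Ziegler and Czyż warn, recalibrating on a sensitive attribute introduces a dependence on it that may be unwanted.

## 7. Summary

Under the consistency assumption, a calibrated model can be improved without labels whenever its field data rule out every field in which it is still right. This does not require recovering the label distribution, and the expected harm over the model's lifetime can be held below any $\varepsilon>0$.

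To first order, the best safe method waits for $\log(1/\varepsilon)/D$ samples and then gains $\Gamma$ per sample. When the label distribution is identifiable, $\Gamma$ is everything that labels could have provided.

## References

- D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton and Y.-X. Wang. Online label shift: optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.
- Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
- E. B. Dynkin. Game variant of a problem on optimal stopping. *Soviet Math. Dokl.* 10, 1969.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72, 2008.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
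- S. Garg, Y. Wu, S. Balakrishnan and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.
- P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32, 2004.
- P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B* 86, 2024.
- J. L. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.* 35, 1956.
- H. Kim, X. Zhang, J. Zhao and Q. Tian. ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410, 2024.
- W. Kouw and M. Loog. Robust domain-adaptive discriminant analysis. *Pattern Recognit. Lett.* 148, 2021.
- Y.-F. Li and Z.-H. Zhou. Towards making unlabeled data never hurt. *IEEE TPAMI* 37, 2015.
- Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
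- R.-R. Liu and Z.-C. Guo. Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
- M. Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. *IEEE TPAMI* 38, 2016.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.
- M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Comput.* 14, 2002.
- F. Topsøe. Information-theoretical optimization techniques. *Kybernetika* 15, 1979.
- R. Wu, C. Guo, Y. Su and K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.
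- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- A. Ziegler and P. Czyż. Unsupervised recalibration. arXiv:1908.09157, 2019.
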